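\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{AWGN Broadcast Channels with Receiver Message Side Information Reduce to Index Coding\\ Within Half a Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers AWGN broadcast channels with any number of receivers, each of which requests some messages and knows some others. When the noise variances take $L$ values, we associate with the channel a noiseless index coding problem that has $L-1$ additional messages of fixed rates. We show that its rate region is an outer bound to the capacity region, and that one scheme achieves this bound to within $\frac12\log\varphi_L<\frac12$ bit per message, where $\varphi_L>0$ solves $\sum_{l=1}^L\varphi^{-l}=1$. For every $L$, no smaller constant is possible for this bound. In contrast, the loss of separate index and channel decoding can grow as $\frac12\log L$. For four receivers with private-message requests, we solve the noiseless problem. This gives an explicit polyhedron within $0.474$ bit of the capacity region for each of the $4096$ side information configurations.
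\end{abstract}

\section{Introduction}
We ask how much harder noise makes broadcasting to receivers that already know some of the messages. Our setting is the additive white Gaussian noise broadcast channel (AWGN BC) with $K$ receivers, arbitrary requests, and arbitrary message side information.

\subsection{Background}
Without side information, superposition coding~\cite{Cover} achieves the capacity region of the AWGN BC with private messages~\cite{Bergmans}. Side information arises when receivers overhear earlier packets, or when a relay returns data to the users that produced it. The capacity region is then known if every receiver decodes all the messages~\cite{Tuncel}, or if there are two receivers~\cite{Wu}.

When all the noise variances are equal, the problem becomes index coding~\cite{IndexCoding}, which is unsolved. Letting the power grow shows that even a constant-gap formula for all configurations would determine every index coding capacity region. The natural question for general $K$ is therefore whether index coding is the \textit{only} obstacle to such a formula.

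\subsection{Existing Results and Contributions}
For three receivers with private messages, Yoo, Liu, and Xue~\cite{Yoo} showed that separate index and channel coding is within a constant gap of a polyhedral outer bound. Asadi, Ong, and Johnson~\cite{AOJ} divided the 64 configurations into eight groups, and established the capacity region of six groups with a different scheme for each. They improved the inner bound for the other two by using side information during channel decoding, and pointed to the lack of a unified scheme as a main difficulty. Their journal paper~\cite{AOJ2} settles 52 configurations, of which Sima and Chen~\cite{Sima} obtained 46 concurrently. Particular larger networks, such as the two-pair two-way relay channel~\cite{Yuan}, have been approximated. We know of no constant-gap result that covers all configurations for any $K\geq4$.

In this paper, we give one scheme that converts index codes into codes for the AWGN BC, and prove the following.
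\begin{itemize}
\item For every configuration, the capacity region is within half a bit per message of an index coding region. We find the exact worst-case gap for each number of noise variances (Theorem~\ref{main}).
\item For each fixed power and set of noise variances, we determine all the ways in which the gap can be distributed among the noise levels, uniformly over configurations. Our scheme attains all of them (Theorem~\ref{gaps}).
\item For four receivers with private messages, we find the index coding region explicitly (Theorem~\ref{four}).
\end{itemize}
Neither bound of~\cite{Yoo} would suffice for these results. The gap of the outer bound is unbounded already for four receivers, and the gap of separate decoding grows with $K$.

Several of our tools are known. The outer bound uses channel emulation, as in network equivalence~\cite{KEM} and approximate source-channel separation~\cite{TCDS}. Pruning a noiseless code so that it works over a Gaussian network is the idea of Anand and Kumar~\cite{AK}, within the deterministic approach of~\cite{ADT}. Our optimal constants come from combining pruning with list decoding of overloaded Gaussian layers. The added messages follow the reduction of network coding to index coding in~\cite{EEL}. Ordinary index coding with up to five messages was solved in~\cite{ABKSW} (see also~\cite{Ong}), which covers the equal-noise case of Theorem~\ref{four}.

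\section{AWGN BC with Side Information}
The transmitter has independent uniform messages $M=(M_1,\ldots,M_J)$, where $M_j$ has rate $R_j$ bits per channel use. It maps them to a codeword $X^{(n)}$ with $E\|X^{(n)}\|^2\leq nP$, where $P>0$. There are $L$ \textit{levels}, with noise variances $0<N_1\leq\cdots\leq N_L$. Receiver $i\in\{1,\ldots,K\}$ belongs to a level $\ell(i)$, and observes $X^{(n)}$ in i.i.d.\ $\mathcal N(0,N_{\ell(i)})$ noise.

Receiver $i$ knows $M_{\mathcal O_i}=(M_j)_{j\in\mathcal O_i}$, and requests the messages in a set $\mathcal W_i$ disjoint from $\mathcal O_i$. Every message is requested by some receiver. A \textit{configuration} is a choice of $J$, $K$, and $(\ell(i),\mathcal O_i,\mathcal W_i)_{i=1}^K$. The capacity region $\mathcal C$ is the closure of the set of rate tuples that are achievable with vanishing average error probability. Logarithms are to base two, $[x]^+=\max\{x,0\}$, and
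\begin{equation*}
C_l=\tfrac12\log(1+P/N_l),\qquad C_{L+1}=0.
\end{equation*}

Messages are \textit{private} if $J=K$ and $\mathcal W_i=\{i\}$. The side information graph $\mathcal G$ then has an arc $(i,j)$ whenever receiver $i$ knows $M_j$. We write $R(\mathcal S)=\sum_{i\in\mathcal S}R_i$. The outer bound of~\cite{Yoo}, which we denote by $\mathcal A$, consists of the nonnegative tuples with
\begin{equation}\label{acyclic}
R(\mathcal S)\leq\max_{i\in\mathcal S}C_{\ell(i)}
\end{equation}
for every nonempty vertex set $\mathcal S$ that induces an acyclic subgraph.

\section{Problem Reduction}
We associate a noiseless \textit{prefix problem} with each configuration. Given $c_1\geq\cdots\geq c_L\geq0$, the transmitter maps $M$ to a string of $\lfloor nc_1\rfloor$ bits, and the receivers at level $l$ see its first $\lfloor nc_l\rfloor$ bits. The requests and side information are unchanged. We split the string into \textit{segments} $T_L,\ldots,T_1$, so that level $l$ sees $T_L,\ldots,T_l$. Let $\mathcal P$ be the capacity region of this problem for $c_l=C_l$.

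The prefix problem is an ordinary index coding problem in disguise. Form an \textit{augmented instance} by adding messages $Q_1,\ldots,Q_{L-1}$, where $Q_l$ has rate $C_l-C_{l+1}$. Each $Q_l$ is requested by one new receiver, which knows exactly $M$. An original receiver at level $l$ is also given $Q_l,\ldots,Q_{L-1}$. All receivers listen to one noiseless link of rate $C_1$.

\begin{proposition}\label{equiv}
A tuple $R$ is in $\mathcal P$ if and only if $R$, together with the above rates of $Q_1,\ldots,Q_{L-1}$, is in the capacity region of the augmented instance.
\end{proposition}

The proofs of this and all later results are in the appendix.

\section{Transmission Schemes}
We first describe the scheme and determine its gap for any number of receivers. We then evaluate $\mathcal P$ for four receivers and for a class of larger graphs. Finally, we show that the existing bounds have unbounded gaps.

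\subsection{Approximating the Capacity for Any Number of Receivers}
The scheme starts from a code for the prefix problem and a power split
\begin{equation}\label{split}
0=z_0\leq z_1\leq\cdots\leq z_L=P.
\end{equation}
Each message is first mapped at random into the larger message set of the prefix code. This is done separately for each message, so a receiver that knows a message also knows its image. The prefix encoder then produces the segments, and the transmitter sends
\begin{equation}\label{codeword}
x^{(n)}=\sum_{l=1}^L x_l^{(n)}\left([t_l,\ldots,t_L]\right).
\end{equation}
Here $[\cdot]$ denotes multiplexing into one index, and subcodebook $l$ has i.i.d.\ $\mathcal N(0,z_l-z_{l-1})$ entries.

The segment rates $C_l-C_{l+1}$ are in general too high to be decoded. A receiver at level $l$ instead forms a list of about $2^{nD_l(z)}$ candidates for its prefix, where
\begin{align}
D_l(z)&=\max_{l\leq k\leq L}\left[C_l-C_{k+1}-I_{lk}\right]^+,\label{D}\\
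I_{lk}&=\frac12\log\frac{z_k+N_l}{z_{l-1}+N_l}.\nonumber
\end{align}
It runs the prefix decoder on every candidate, using its side information, and keeps the one output that is the image of a message. Each receiver thus pays for its uncertainty only with the messages it requests. This is why the losses do not accumulate from level to level.

Let $\varphi_L\in[1,2)$ be the positive solution of $\sum_{l=1}^L\varphi^{-l}=1$. Table~\ref{table} lists the resulting gaps.

\begin{theorem}\label{main}
For every configuration on $L$ levels and all $P,N_1,\ldots,N_L$, we have $\mathcal C\subseteq\mathcal P$, and
\begin{equation}\label{halfbit}
R\in\mathcal P\ \Longrightarrow\ \left(\left[R_j-\tfrac12\log\varphi_L\right]^+\right)_{j=1}^J\in\mathcal C.
\end{equation}
If $\frac12\log\varphi_L$ is replaced by a smaller nonnegative constant, then \eqref{halfbit} fails for some channel with $L$ receivers, private messages, and no side information.
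\end{theorem}

In other words, no pattern of requests and side information has a larger worst-case gap than the classical AWGN BC.

The gap need not be the same at all levels. Fix $P,N_1,\ldots,N_L$. For $\Delta\in[0,\infty)^L$, let $\Delta(j)$ be the largest $\Delta_{\ell(i)}$ over the receivers $i$ that request $M_j$. We call $\Delta$ \textit{universal} if, in every configuration, $R\in\mathcal P$ implies $([R_j-\Delta(j)]^+)_j\in\mathcal C$.

\begin{theorem}\label{gaps}
A vector $\Delta$ is universal if and only if there is a power split \eqref{split} with $\Delta_l\geq D_l(z)$ for all $l$.
\end{theorem}

\begin{table}[t]
\caption{Worst-case gaps in bits per message (rounded)}
\label{table}
\centering
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|c|c|}
\hline
Number of levels $L$ & 1 & 2 & 3 & 4 & $\to\infty$\\
\hline\hline
Proposed scheme, to $\mathcal P$ & 0 & 0.347 & 0.440 & 0.473 & $1/2$\\
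\hline
Separate decoding, at least & 0 & 0.5 & 0.792 & 1 & $\infty$\\
\hline
\end{tabular}}
\end{table}

\subsection{Deriving Explicit Regions}
In this subsection, messages are private, $L=K$, and receiver $i$ is at level $i$. We call $\mathcal G$ \textit{mutual} if the reverse of every arc is also an arc, and then regard it as an undirected graph.

\begin{proposition}\label{cograph}
If $\mathcal G$ is mutual and has no induced path on four vertices, then $\mathcal P=\mathcal A$.
\end{proposition}

This covers any number of clusters within which the receivers know each other's messages, as in the downlink of a multi-pair two-way relay channel. For all these graphs, \eqref{acyclic} is within half a bit of the capacity region.

For general graphs on four vertices, exactly one new inequality is needed. We call such a graph \textit{exceptional} if its vertices can be labeled with $\{b,c\}=\{1,2\}$ and $\{a,d\}=\{3,4\}$ so that
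\begin{itemize}
\item neither $a$ nor $c$ knows $M_b$, and
\item $c$ does not know $M_d$, or $d$ does not know $M_c$.
\end{itemize}

\begin{theorem}\label{four}
Let the messages be private and $K\leq4$. If $\mathcal G$ is not exceptional, then $\mathcal P=\mathcal A$. If it is exceptional, then $\mathcal P$ consists of the tuples in $\mathcal A$ with
\begin{equation}\label{new}
R_1+R_2+R_3+R_4\leq C_1+C_3.
\end{equation}
In both cases, this polyhedron contains the capacity region and is within $0.474$ bit per message of it.
\end{theorem}

Inequality \eqref{new} expresses a conflict that does not occur with three receivers. The two weak receivers may have to choose between sharing a coded bit with each other and sharing one each with the strong receivers.

\subsection{Demonstrating the Looseness of the Existing Bounds}
In \textit{separate decoding}, a channel code delivers nested strings, of rate $A_l$ to level $l$, which are decoded without side information. Any index code may be used to form the strings. The inner bound of~\cite{Yoo} is of this type.

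\begin{proposition}\label{loose}
(i) For every $L$ and $\epsilon>0$, there are a channel with $L$ receivers and a tuple in $\mathcal C$ of which separate decoding must reduce some rate by at least $\frac12\log L-\epsilon$. (ii) For a fixed graph on four vertices, the gap between $\mathcal A$ and $\mathcal C$ is unbounded as the signal-to-noise ratios vary.
\end{proposition}

\section{Conclusion}
Up to half a bit per message, AWGN BCs with receiver message side information are index coding problems. This holds for any number of receivers and any requests, and the constant is sharp. The resulting region is explicit for all private-message configurations with at most four receivers, and for mutual graphs with no induced path on four vertices. In general it is as hard to evaluate as index coding. We have not determined the exact capacity region, and an additive gap says little about messages whose rates are below half a bit.

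\section*{Appendix}
We first give three lemmas. The first restates the capacity region without side information.

\begin{lemma}[Bergmans~\cite{Bergmans}]\label{bergmans}
Consider $q$ receivers with private messages, no side information, and noise variances $N'_1\leq\cdots\leq N'_q$. Define $y_0=0$ and
\begin{equation}\label{recursion}
y_m+N'_m=2^{2R_m}(y_{m-1}+N'_m),\quad m=1,\ldots,q.
\end{equation}
Then $(R_1,\ldots,R_q)$ is in the capacity region if and only if $y_q\leq P$.
\end{lemma}

\begin{lemma}\label{emulate}
Suppose that for every $\delta>0$ there exist an integer $n$, independent uniform messages with $H(M_j)\geq n(R_j-\delta)$, a Markov chain $M\to Y_1\to\cdots\to Y_L$, and estimates $\hat M_{ij}=g_{ij}(Y_{\ell(i)},M_{\mathcal O_i})$, such that
\begin{equation*}
I(M;Y_l)\leq n(C_l+\delta),\qquad H(M_j\mid\hat M_{ij})\leq n\delta
\end{equation*}
for all $l$, all $i$, and all $j\in\mathcal W_i$. Then $R\in\mathcal P$.
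\end{lemma}
\begin{IEEEproof}
The function $g_{ij}(Y_{\ell(i)},\cdot)$ is a random table with finitely many possible values. Let $V_l$ collect the tables of all receivers with $\ell(i)\geq l$, and let $V_{L+1}$ be constant. Then $V_{l+1}$ is part of $V_l$, and
\begin{equation*}
I(M;V_l)\leq I(M;Y_l,\ldots,Y_L)=I(M;Y_l)\leq n(C_l+\delta).
\end{equation*}
Since $\hat M_{ij}$ is a function of $(V_{\ell(i)},M_{\mathcal O_i})$, we also have
\begin{equation}\label{useful}
I(M_j;V_{\ell(i)},M_{\mathcal O_i})\geq n(R_j-2\delta).
\end{equation}

We code over $k$ blocks. For each $j$, generate $2^{kn[R_j-3\delta]^+}$ codewords of length $k$, with entries i.i.d.\ and distributed as $M_j$. The selected codewords form an i.i.d.\ sequence $M^k$, which the transmitter describes successively. For $l=L,\ldots,1$, it chooses a sequence $v_l^k$ that is jointly typical with $(M^k,v_{l+1}^k)$, from $2^{k(I(M;V_l\mid V_{l+1})+\delta)}$ sequences drawn conditionally i.i.d.\ given $v_{l+1}^k$. By the covering lemma~\cite[Ch.~3]{NIT}, all these steps succeed with probability tending to one.

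The indices are sent in the order $L,\ldots,1$. By the chain rule, the first $kn(C_l+(L+2)\delta)$ bits determine $v_l^k$ when $k$ is large.

For $j\in\mathcal W_i$, receiver $i$ looks for the unique codeword of message $j$ that is jointly typical with $v_{\ell(i)}^k$ and the codewords of its known messages. The unselected codewords of message $j$ are independent of these sequences. By \eqref{useful} and the packing lemma~\cite[Ch.~3]{NIT}, the error probability vanishes.

Every $C_l$ is positive, so increasing the blocklength by a factor $1+O(\delta)$ brings the prefix rates down to $C_l$. Letting $\delta\to0$ completes the proof.
\end{IEEEproof}

\begin{lemma}\label{combine}
(a) If $R$ is achievable with prefix rates $(c_l)$ and $R'$ with $(c'_l)$, then $R+R'$ is achievable with $(c_l+c'_l)$.

(b) Suppose that messages are private, and that the receivers form two parts, with each receiver knowing all messages of the other part. If the rates of each part alone are achievable with $(c_l)$, then they are achievable together with $(c_l)$.
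\end{lemma}
\begin{IEEEproof}
For (a), concatenate the corresponding segments of the two strings. For (b), XOR the two strings. Each receiver can compute and remove the string of the other part.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{equiv}]
Given a prefix code, send $T_L$ and $T_l\oplus Q_l$ for $l<L$. An original receiver at level $l$ recovers $T_l,\ldots,T_L$. A new receiver computes all segments from $M$, and so recovers its message.

Conversely, take codes for the augmented instance whose rates are within $\delta$ of the stated ones, and let $W$ be the transmitted string. Put $Y_l=(W,Q_l,\ldots,Q_{L-1})$, so that $Y_{l+1}$ is a function of $Y_l$. Every $Q_k$ is decodable from $(W,M)$. By independence and Fano's inequality,
\begin{align*}
I(M;Y_l)&=I(M;W\mid Q_l,\ldots,Q_{L-1})\\
&\leq nC_1-H(W\mid M,Q_l,\ldots,Q_{L-1})\\
&\leq nC_1-\textstyle\sum_{k<l}H(Q_k)+o(n)\\
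&\leq n(C_l+L\delta)+o(n).
\end{align*}
Receiver $i$ decodes from $(Y_{\ell(i)},M_{\mathcal O_i})$, so Lemma~\ref{emulate} applies.
\end{IEEEproof}

We prove Theorem~\ref{gaps} next, as Theorem~\ref{main} uses it.

\begin{IEEEproof}[Proof of Theorem~\ref{gaps}]
\textit{Achievability:} Let $\Delta_l\geq D_l(z)$ for all $l$, let $R\in\mathcal P$, and let $\delta>0$. Multiply all $z_l$ by $1-\eta$, where $\eta>0$ is so small that the new values satisfy
\begin{equation}\label{slack}
C_l-C_{k+1}-I_{lk}\leq\Delta_l+\delta,\qquad l\leq k.
\end{equation}
Take prefix codes with vanishing error probability and rates $\tilde R_j\geq R_j-\delta$. Let $M_j$ have rate $R'_j=[R_j-\Delta(j)-4\delta]^+$. Draw the images $u_j(m)$ independently and uniformly from the $j$th message set of the prefix code. The inputs $u_j(M_j)$ of the prefix encoder are then independent and uniform. Call its output $T$, and send \eqref{codeword}.

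Consider a receiver at level $l$ with observation $Y$. For $t=(t_l,\ldots,t_L)$ and $l\leq m\leq L+1$, let $p_m(\cdot\mid t)$ be the Gaussian density on $\mathbb R^n$ with mean $\sum_{r\geq m}x_r^{(n)}([t_r,\ldots,t_L])$ and covariance $(z_{m-1}+N_l)I$. The receiver's list $\mathcal L$ consists of all $t$ with
\begin{equation}\label{test}
p_l(Y\mid t)\geq2^{n(I_{lk}-\delta)}\,p_{k+1}(Y\mid t),\quad k=l,\ldots,L.
\end{equation}
For the true prefix, $-\frac1n\log p_m(Y\mid t)$ tends in probability to $\frac12\log2\pi e(z_{m-1}+N_l)$. The true prefix is therefore in $\mathcal L$ with probability tending to one.

Now let $t$ be wrong, and let $k$ be the largest index with $t_k\neq T_k$. Its codewords in layers above $k$ are the transmitted ones. Its codewords in layers $l,\ldots,k$ are independent of $Y$ and of all transmitted codewords, and their sum has variance $z_k-z_{l-1}$ per entry. Averaging $p_l(Y\mid t)$ over them gives $p_{k+1}(Y\mid t)$. By Markov's inequality, $t$ passes \eqref{test} with probability at most $2^{-n(I_{lk}-\delta)}$. There are at most $2^{n(C_l-C_{k+1})+1}$ such $t$, so \eqref{slack} gives
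\begin{equation*}
E|\mathcal L|\leq1+2L\,2^{n(\Delta_l+2\delta)}.
\end{equation*}

For each requested message $j$ with $R'_j>0$, the receiver applies the prefix decoder to every $t\in\mathcal L$, together with the images of its known messages. It declares the unique $m$ for which $u_j(m)$ is among the outputs. The true image is among them with probability tending to one. The other images of message $j$ are uniform and independent of the outputs. Hence one of them appears with probability at most
\begin{equation*}
2^{nR'_j}\,2^{-n\tilde R_j}\,E|\mathcal L|\leq(2L+1)2^{-n\delta}.
\end{equation*}

The power averaged over the ensemble is $(1-\eta)P$. By Markov's inequality, a random code meets the power constraint with probability at least $\eta$. Since the average error probability vanishes, there are codes that meet the constraint and have vanishing error probability. Let $\delta\to0$.

\textit{Converse:} We use one configuration with private messages. It has a receiver for each interval $[l,k]\subseteq\{1,\ldots,L\}$. This receiver is at level $l$, and knows the messages of all other intervals that meet $[l,k]$.

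The rates $C_l-C_{k+1}$ belong to $\mathcal P$. To see this, split the message of $[l,k]$ into pieces with the lengths of $T_l,\ldots,T_k$, and let each segment be the XOR of the pieces assigned to it. If $\Delta$ is universal, the rates $R'_{lk}=[C_l-C_{k+1}-\Delta_l]^+$ therefore belong to $\mathcal C$. Define $z_0=0$ and
\begin{equation}\label{greedy}
z_k=\max_{l\leq k}\left\{2^{2R'_{lk}}(z_{l-1}+N_l)-N_l\right\}.
\end{equation}
This sequence is nondecreasing, and $I_{lk}\geq R'_{lk}$ for all $l\leq k$. Hence $D_l(z)\leq\Delta_l$. Raising $z_L$ preserves these inequalities, so it remains to show that $z_L\leq P$.

Following the maximizers in \eqref{greedy} back from $k=L$ partitions $\{1,\ldots,L\}$ into consecutive intervals. Their receivers know none of each other's messages, and their noise variances are nondecreasing. Fix all other messages at a value for which the conditional power is at most $P+\delta$ and the conditional error probability vanishes. Such a value exists by Markov's inequality, as above. We obtain a code for a channel without side information. For its target rates, the recursion \eqref{recursion} ends at $z_L$. Lemma~\ref{bergmans} gives $z_L\leq P+\delta$ for every $\delta>0$.
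\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
\textit{Outer bound:} The error probability of each receiver depends only on its own channel. We may thus assume that all receivers at level $l$ see the same $Y_l^{(n)}$, and that $X^{(n)}\to Y_1^{(n)}\to\cdots\to Y_L^{(n)}$. Since $I(M;Y_l^{(n)})\leq nC_l$, Fano's inequality and Lemma~\ref{emulate} give $\mathcal C\subseteq\mathcal P$.

\textit{Inner bound:} Let $\nu_l=PN_l/(P+N_l)$ and $\nu_{L+1}=P$. Then $\nu_l$ is nondecreasing and $C_l=\frac12\log(P/\nu_l)$. Put
\begin{equation*}
\theta_l=\sum_{m=1}^{l-1}\varphi_L^{-m},\qquad z_{l-1}=\theta_l\nu_l,\qquad l=1,\ldots,L+1.
\end{equation*}
As $\theta_l$ increases from $0$ to $1$, this is a power split. For $l\leq k$,
\begin{align*}
2^{2(C_l-C_{k+1}-I_{lk})}
&=\frac{\theta_l+1+N_l/P}{\theta_{k+1}+N_l/\nu_{k+1}}\\
&\overset{(a)}{\leq}\frac{\varphi_L\theta_{l+1}+N_l/P}{\theta_{l+1}+N_l/P}\leq\varphi_L,
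\end{align*}
where (a) uses $\theta_l+1=\varphi_L\theta_{l+1}$, $\theta_{k+1}\geq\theta_{l+1}$, and $\nu_{k+1}\leq P$. Thus $D_l(z)\leq\frac12\log\varphi_L$, and Theorem~\ref{gaps} gives \eqref{halfbit}.

\textit{Sharpness:} Suppose that \eqref{halfbit} always holds with the constant $\frac12\log\gamma$, where $\gamma\geq1$. Take one receiver per level, private messages, no side information, and
\begin{equation}\label{geometric}
N_l=\rho^l,\qquad P=\rho^{L+1},\qquad\rho>1.
\end{equation}
The rates $C_l-C_{l+1}$ belong to $\mathcal P$. Apply Lemma~\ref{bergmans} to the reduced rates, and put $\beta_l=y_{l-1}/\nu_l$. Then $\beta_1=0$, $\beta_{L+1}\leq1$, and \eqref{recursion} gives
\begin{equation*}
\beta_{l+1}\geq\frac{\beta_l+N_l/\nu_l}{\gamma}-\frac{N_l}{\nu_{l+1}}\geq\frac{\beta_l+1}{\gamma}-\frac2\rho.
\end{equation*}
Hence $1\geq\sum_{l=1}^L\gamma^{-l}-2L/\rho$. Letting $\rho\to\infty$ yields $\gamma\geq\varphi_L$.
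\end{IEEEproof}

The next two proofs concern only the prefix problem, and hold for any $C_1\geq\cdots\geq C_K\geq0$. We write $\mathcal U_l=\{l,\ldots,K\}$. The inclusion $\mathcal P\subseteq\mathcal A$ is the usual acyclic bound~\cite{IndexCoding}: given the messages outside an acyclic set $\mathcal S$, those in $\mathcal S$ can be decoded one after another from the longest prefix seen in $\mathcal S$.

\begin{IEEEproof}[Proof of Proposition~\ref{cograph}]
We use induction on $K$, the case $K=1$ being trivial. If a graph with at least two vertices has no induced path on four vertices, then it or its complement is disconnected~\cite{Seinsche}. If the complement is disconnected, apply Lemma~\ref{combine}(b).

Otherwise, split $\mathcal G$ into two parts with no edges between them. For each part, take the largest $R(\mathcal S)$ over its acyclic sets $\mathcal S\subseteq\mathcal U_l$, and call these values $c_l$ and $c'_l$. The union of two such sets is acyclic, so $c_l+c'_l\leq C_l$. By induction, the parts can be served with prefix rates $(c_l)$ and $(c'_l)$. Apply Lemma~\ref{combine}(a).
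\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{four}]
The last statement follows from the others, Theorem~\ref{main}, and $\frac12\log\varphi_4<0.474$.

\textit{Converse:} We must prove \eqref{new} for exceptional graphs. Let $T$ be the whole string, $T'$ the prefix seen by receiver 3, and $\mathcal V=\{1,2,3,4\}$. For $\mathcal S\subseteq\mathcal V$, define
\begin{equation*}
f(\mathcal S)=\tfrac1nH(T\mid M_{\mathcal V\setminus\mathcal S}),\quad
g(\mathcal S)=\tfrac1nH(T'\mid M_{\mathcal V\setminus\mathcal S}).
\end{equation*}
Both functions are nonnegative and nondecreasing. Omitting terms that vanish as $n\to\infty$, we have three further facts.
\begin{itemize}
\item[(F1)] $f-g$ is nondecreasing, because it equals $\frac1nH(T\mid T',M_{\mathcal V\setminus\mathcal S})$.
\item[(F2)] $g(\{b,c\})\leq g(\{b\})+g(\{c\})$, by the chain rule and the independence of the messages.
\item[(F3)] If $i\notin\mathcal S$ knows no message in $\mathcal S$, then $f(\mathcal S\cup\{i\})\geq f(\mathcal S)+R_i$, by Fano's inequality. The same holds for $g$ if $i\in\{a,d\}$.
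\end{itemize}
Since $a$ does not know $M_b$, (F3) gives $g(\{b\})\leq g(\mathcal V)-R_a$.

If $d$ does not know $M_c$, then likewise $g(\{c\})\leq g(\mathcal V)-R_d$. Using (F1), (F2), and (F3),
\begin{align*}
f(\mathcal V)-g(\mathcal V)&\geq f(\{b,c\})-g(\{b\})-g(\{c\})\\
&\geq R_b+R_c+R_a+R_d-2g(\mathcal V).
\end{align*}
If $c$ does not know $M_d$, then (F3) and (F1) give
\begin{align*}
f(\mathcal V)&\geq R_c+f(\{b,d\})\\
&\geq R_c+f(\{b\})+g(\{b,d\})-g(\{b\})\\
&\geq R_c+R_b+R_d+R_a-g(\mathcal V).
\end{align*}
In both cases, $R(\mathcal V)\leq f(\mathcal V)+g(\mathcal V)\leq C_1+C_3$.

\textit{Achievability:} The pairs $(R,C)$ allowed by the theorem form a rational polyhedral cone. By Lemma~\ref{combine}(a), it suffices to treat integer points. We therefore let $M_i$ consist of $R_i$ bits.

Our codes assign to each bit of $M_i$ a \textit{row}, which is the XOR of that bit with some bits known to receiver $i$. Going from receiver $K$ down to receiver 1, the transmitter sends each row that is not in the span of those already sent. If the rows of $\mathcal U_l$ have rank $R(\mathcal U_l)-\sigma_l$, we call $\sigma_l$ the \textit{saving} at level $l$. We need
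\begin{equation*}
\sigma_l\geq s_l\triangleq R(\mathcal U_l)-C_l.
\end{equation*}
A \textit{cover} of $\mathcal U_l$ is a subset that meets every cycle in $\mathcal U_l$. Let $\tau_l$ be the least total rate of a cover. Then \eqref{acyclic} says that $s_l\leq\tau_l$, and \eqref{new} says that
\begin{equation}\label{news}
s_1+s_3\leq R_3+R_4.
\end{equation}

Apart from uncoded bits, we use two building blocks, each taking one bit from each vertex involved.
\begin{itemize}
\item In the \textit{cycle code}, the row of each vertex of a cycle is the XOR of its bit and its successor's bit. The rows sum to zero, so one bit is saved at every level $l$ for which $\mathcal U_l$ contains the cycle.
\item The code $E_{pq}$ divides the four vertices into the class $\{p,q\}$ and two singleton classes. It \textit{exists} if, for each $j$, the other receivers that do not know $M_j$ all lie in one class not containing $j$. Each class has one common row. The bit of $M_j$ is left out of the row of such a class, and is included in the other two rows. The three rows sum to zero. So $E_{pq}$ saves at least two bits at level 1, at least one at level 2, and one at level 3 if $\{p,q\}=\{3,4\}$.
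\end{itemize}
Let $\mathcal H$ be the undirected graph whose edges are the cycles of length two in $\mathcal G$. To \textit{use} an edge means to apply its cycle code. We argue by induction on $K$.

\textit{Case 1: The complement of $\mathcal H$ is disconnected.} Apply Lemma~\ref{combine}(b) to two parts of at most three vertices each.

\textit{Case 2: Some vertex $v$ lies on all cycles} (this includes acyclic graphs). We claim that an induced cycle $Z\subseteq\mathcal U_l$ meets each minimal cover $F$ of $\mathcal U_l$ exactly once.

Suppose that $p,q\in Z\cap F$ are distinct. By minimality, $v\notin F$, and there are induced cycles $Z_p$ and $Z_q$ that meet $F$ only in $p$ and only in $q$, respectively. Neither is contained in $Z$. With $x$ the fourth vertex, this forces $Z=\{v,p,q\}$, $Z_p=\{v,p,x\}$, and $Z_q=\{v,q,x\}$. Then $v$ knows exactly one message from each pair in $\{p,q,x\}$, which is impossible. This proves the claim.

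Now repeatedly choose, among the vertices with unused bits, an induced cycle $Z$ whose smallest vertex is as large as possible, and apply its cycle code once. Compute $\tau_l$ from the unused bits. If $Z\not\subseteq\mathcal U_l$, then $\tau_l$ is already zero. Otherwise the step saves one bit at level $l$ and, by the claim, lowers $\tau_l$ by exactly one. The final saving is thus at least the initial $\tau_l$.

These two cases exhaust $K\leq3$, since three vertices outside Case 2 form a triangle in $\mathcal H$. From now on, $K=4$, every three vertices contain a cycle, and the complement of $\mathcal H$ is connected. Three vertices with no edge of $\mathcal H$ then form an induced cycle. In particular, $\mathcal H$ has an edge, as otherwise a vertex would again know exactly one message from each pair of the others. Four cases remain.

\textit{Case 3: $\mathcal H$ is a disjoint union of two cliques.} The independent sets of $\mathcal H$ have at most two vertices, so they are acyclic in $\mathcal G$. Apply Proposition~\ref{cograph} to $\mathcal H$.

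\textit{Case 4: $\mathcal H$ has a single edge $pq$.} The other two vertices can be labeled so that $p\to x\to y\to p$ and $q\to x\to y\to q$ are cycles. Hence $E_{pq}$ exists. Every minimal cover of $\mathcal U_1$ has two vertices, and every minimal cover of $\mathcal U_2$ has one. A minimal cover of $\mathcal U_3$ has one vertex if $\{p,q\}=\{3,4\}$, and none otherwise. So each use of $E_{pq}$ lowers $\tau_l$ by no more than it saves. Use it until a message is exhausted, and finish with the result for three receivers and Lemma~\ref{combine}(a).

\textit{Case 5: $\mathcal H$ is a path with edges $ca$, $ad$, $db$.} We label it so that $1\in\{d,b\}$. Every cycle contains both ends of an edge, so covers are vertex covers of $\mathcal H$.

Suppose that $\{a,d\}\neq\{3,4\}$. Use $ca$, $ad$, and $db$ in this order, each as often as possible. The edges inside each $\mathcal U_l$ form an initial part of this list. Greedy packing from the end of a path is a maximum packing, and in a bipartite graph its size equals the least weight of a vertex cover. Hence $\sigma_l\geq\tau_l$.

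Suppose that $\{a,d\}=\{3,4\}$, so that $b=1$ and $c=2$. Then
\begin{align*}
\tau_1&=\min\{R_a+R_b,\,R_c+R_d,\,R_a+R_d\},\\
\tau_2&=\min\{R_a,\,R_c+R_d\},\qquad\tau_3=\min\{R_a,R_d\}.
\end{align*}
Use $ad$ exactly $e=\min\{R_a,R_d,R_a+R_d-s_1\}\geq0$ times, and then the two end edges as often as possible. This gives $\sigma_3=e$, $\sigma_2=\min\{R_a,R_c+e\}$, and
\begin{multline*}
\sigma_1=\min\{R_a+R_b,\,R_c+R_d,\\ R_b+R_c+e,\,R_a+R_d-e\}.
\end{multline*}
Substituting each of the three possible values of $e$, and using $s_1\leq R_a+R_b$ and $s_1\leq R_c+R_d$, we get $\sigma_1\geq s_1$ and $\sigma_2\geq\tau_2$. If $\mathcal G$ is exceptional, then \eqref{news} and $s_3\leq\tau_3$ give $e\geq s_3$, and we are done.

If it is not, then $a$ or $c$ knows $M_b$, and $d$ or $b$ knows $M_c$. Hence $E_{ad}$ exists. Take a bit of $M_a$ and a bit of $M_d$ that are not in copies of $ad$ or $E_{ad}$. If both are in end edges, replace these two codes by $E_{ad}$. Otherwise, put the two bits in a copy of $ad$, and send any freed bit uncoded. Neither change lowers $\sigma_1$ or $\sigma_2$. Repeating this leads to $\sigma_3=\tau_3$.

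\textit{Case 6: $\mathcal H$ has exactly the edges $ca$ and $ad$.} Let $b$ be the fourth vertex, and label $c,d$ so that the induced cycle is $c\to d\to b\to c$. Then $E_{ac}$ exists, and $E_{ad}$ exists if $a$ knows $M_b$. Also,
\begin{equation*}
\tau_1=\min\{R_a+\min\{R_b,R_c,R_d\},\,R_c+R_d\}.
\end{equation*}
Start with $e$ copies of the cycle code on $\{b,c,d\}$. A bit of $M_a$ can be \textit{attached} to such a copy, turning it into $E_{ac}$ or $E_{ad}$. It can also be attached to an uncoded bit of $M_c$ or $M_d$, forming an edge. There are $R_c+R_d-e$ such places, of which $R_c$ involve $c$ and $R_d$ involve $d$. Attaching as many bits as possible gives
\begin{equation}\label{attach}
\sigma_1\geq\min\{R_a+e,\,R_c+R_d\}.
\end{equation}
If $a=1$, take $e=\min\{R_b,R_c,R_d\}$. Then $\sigma_1\geq\tau_1$, $\sigma_2\geq e=\tau_2$, and $\tau_3=0$.

Let $a\neq1$. If $\{a,d\}=\{3,4\}$ and $a$ does not know $M_b$, then $\mathcal G$ is exceptional, and we put $s=[s_3]^+$. Otherwise put $s=0$. Take
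\begin{equation*}
e=\min\{R_b,\,R_c,\,R_d-s,\,[R_c+R_d-R_a]^+\}.
\end{equation*}
By \eqref{attach}, $\sigma_1\geq\min\{\tau_1,R_a+R_d-s\}\geq s_1$, where we use \eqref{news} if $s>0$. The number of attached bits is $\min\{R_a,R_c+R_d\}$. It remains to choose their places.

If $d=1$ or $\{a,c\}=\{3,4\}$, fill the places involving $c$ first, using $E_{ac}$. Otherwise, fill the places involving $d$ first, uncoded bits before cycles, using $E_{ad}$ if $a$ knows $M_b$.

For $b=1$, $c=1$, and $d=1$, the saving at level 2 is then at least $\min\{R_a,R_c+R_d\}$, $\min\{R_a,R_d\}$, and $\min\{R_a,R_c\}$, respectively. Each of these equals $\tau_2$. At level 3, we have $\tau_3=0$ unless $\{3,4\}$ is an edge of $\mathcal H$. If it is an edge, the chosen order gives $\sigma_3=\tau_3$, except possibly when $\{a,d\}=\{3,4\}$ and $a$ does not know $M_b$. In that case, $\sigma_3\geq\min\{R_a,R_d-e\}\geq s\geq s_3$. This completes the last case.
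\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{loose}]
(i) Take the channel \eqref{geometric} with one receiver per level and private messages, and let each receiver know all the other messages. Then $(C_1,\ldots,C_L)\in\mathcal C$~\cite{Tuncel}. Separate decoding requires $R_l\leq A_l$, and the rates $A_l-A_{l+1}$, with $A_{L+1}=0$, must satisfy Lemma~\ref{bergmans}. Unrolling \eqref{recursion} with $N_0=0$, as is done for source broadcasting in~\cite{TDS}, gives
\begin{equation*}
\sum_{l=1}^L(N_l-N_{l-1})\,2^{2A_l}\leq P+N_L.
\end{equation*}
If $A_l\geq C_l-\frac12\log\gamma$ for all $l$, then $2^{2A_l}\geq P/(\gamma N_l)$, and so $\gamma\geq L(\rho-1)/(\rho+1)$. Let $\rho$ be large.

(ii) Let $\mathcal G$ be the mutual path with edges $\{2,3\}$, $\{3,4\}$, and $\{4,1\}$, which is exceptional. Choose the noise variances so that $C_1=C_2=2r$ and $C_3=C_4=r$. Then $(r,r,r,r)\in\mathcal A$, while \eqref{new} limits the sum rate in $\mathcal C$ to $3r$. The gap is at least $r/4$, and $r$ is arbitrary.
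\end{IEEEproof}

\end{document}
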